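# Certified Training of One ReLU Node Is Hard on Gaussian Data, Assuming Planted Sparse Vectors Are Hard to Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Wang and Xie showed that least-squares training of one ReLU node is NP-hard on arbitrary data and takes polynomial time on noiseless data. They also analyzed a statistical model with Gaussian noise. We ask how much can be guaranteed in a particularly benign case of that model. The inputs are standard Gaussian in dimension $p$, the true weight vector has unit norm, and the true bias is zero. The noise level is $\gamma=\gamma_0p^{-a}$ with $0\le a<1/2$, and the sample size $n$ is any sufficiently large polynomial in $p$.

We assume that non-uniform polynomial-time algorithms cannot detect a sparse vector planted in a random subspace, at parameters well inside the conjectured hard regime. We then prove that every training algorithm that is exact on all inputs takes superpolynomial time on these data with probability tending to one. More precisely, for every $\delta>0$, polynomial-time lower bounds on the optimal loss miss it by a relative error of at least $\gamma^3p^{2-\delta}/n^2$. For $0<a<1/2$ this is nearly tight: a semidefinite relaxation attains relative error $\tilde O(\gamma^3p^2/n^2)$.

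## 1 Introduction

The smallest neural network has a single node. Write $t_+=\max\{0,t\}$. For a data set $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n\subset\mathbb R^p\times\mathbb R$, training a ReLU node means solving

$$z^{\rm OPT}(\mathcal D)=\min_{\beta,\beta_0}\ \sum_{i=1}^n\big((X_i\cdot\beta+\beta_0)_+-Y_i\big)^2. \tag{One-Node-ReLU}$$

Dey, Wang and Xie [1] proved that this problem is NP-hard and gave an $n/k$-approximation, which is exact on noiseless data. For labels produced by a ReLU with Gaussian noise, they gave an asymptotic ratio independent of $n$ and asked whether their guarantees can be improved.

Their hard instances are far from this statistical model. One might therefore expect exact solvability to survive a little noise when the inputs are Gaussian and samples are plentiful. Under a hardness assumption, we show that it does not, even when the noise tends to zero almost as fast as $p^{-1/2}$.

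As in [1], our subject is optimization rather than estimation. In our model the average $\frac2n\sum_iY_iX_i$ already estimates the true weights well. The lower bounds concern algorithms whose answers are guaranteed, such as branch-and-bound and convex relaxations. They do not exclude a heuristic that usually reaches the optimum without being able to tell.

Section 2 states the results and compares them with earlier work. Section 3 concludes, and Section 4 contains the proofs.

## 2 Main Theoretical Results

### 2.1 The Statistical Model and the Hardness Assumption

All limits are as $p\to\infty$, and "whp" means with probability $1-o(1)$. The notation $\tilde O$ hides powers of $\log p$. As is customary for Gaussian problems, algorithms operate on real numbers.

**Assumption 1 (Gaussian Model).** The samples are independent, with

$$X_i\sim N(0,\mathrm{Id}_p),\qquad Y_i=(X_i\cdot\beta^*)_++\epsilon_i,\qquad \|\beta^*\|=1,$$

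and $\epsilon_i\sim N(0,\gamma^2)$ is independent of $X_i$. Here $\gamma=\gamma_0p^{-a}$ for fixed $\gamma_0>0$ and $a\in[0,1/2)$. The sample size satisfies $p^{C_0}\le n\le p^{C_1}$, where $C_0$ is a sufficiently large absolute constant and $C_1$ is any constant.

In the *planted sparse vector problem* we observe $h_1,\dots,h_m\in\mathbb R^d$ and must distinguish two cases.

* **Null.** The $h_l$ are independent standard Gaussian vectors.
* **Planted.** A unit vector $v$ is drawn uniformly. Independently for each $l$, the vector $h_l$ is $\xi_lv$ plus a standard Gaussian on $v^\perp$. The coefficient $\xi_l$ is $N(0,1/\rho)$ with probability $\rho$ and is zero otherwise.

**Assumption 2 (Planted Sparse Vector).** Let $\rho=d^{-1/10}$ and $m=\lceil d^{6/5}\rceil$. No polynomial-time algorithm with polynomial-length advice has both error probabilities tending to zero along an infinite sequence of $d$.

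This is the detection problem of Mao and Wein [2, Problem 1.6]. They show that a spectral method succeeds when $d\rho\ll\sqrt m$ and that low-degree tests fail when $d\rho\gg\sqrt m$, a regime they conjecture to be hard. In Assumption 2 we have $d\rho=d^{0.9}$ and $\sqrt m\approx d^{0.6}$. The assumption is unproved, and low-degree predictions do fail for some other problems [3].

### 2.2 Lower Bound for Training With the Statistical Model

A *certifier* is an algorithm $\mathcal A$ with $\mathcal A(\mathcal D)\le z^{\rm OPT}(\mathcal D)$ for every data set. It may know $\beta^*$ and $\gamma$.

**Theorem 1 (Hardness of Certification).** Under Assumptions 1 and 2, for every $\delta>0$ and every polynomial-time certifier $\mathcal A$, whp

$$\mathcal A(\mathcal D)<\Big(1-\frac{\gamma^3p^{2-\delta}}{n^2}\Big)z^{\rm OPT}(\mathcal D).$$

**Corollary 1 (Exact Training).** Consider an algorithm that returns a global minimizer of (One-Node-ReLU) whenever it halts. Under Assumptions 1 and 2, for every constant $C$, it halts within $n^C$ steps with probability $o(1)$.

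**Comparison with related results.** The hardness results of [1] and of Goel, Klivans, Manurangsi and Reichman [4] use worst-case data. For Gaussian inputs, Goel, Karmalkar and Klivans [5] and Diakonikolas, Kane and Ren [6] prove conditional hardness when the labels are arbitrary. In [6], labels independent of the inputs are indistinguishable from labels weakly correlated with a ReLU. In our setting the model is correct, and for $a>0$ the signal-to-noise ratio tends to infinity.

For smooth losses, large samples can transfer a benign population landscape to the empirical loss [7]. Wang, Díaz and Jiang [8] show that this transfer can fail without smoothness, but spurious minima alone do not imply computational hardness. Montanari and Zhou [9] study algorithmic thresholds for empirical risk minimization when $n$ is proportional to $p$. Theorem 1 holds for arbitrarily large polynomial $n$.

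We now describe the reduction. Let $(\hat\beta,\hat\beta_0)$ be the minimizer specified in Section 4.1, which is global whp. Put

$$\nu=n/2,\qquad z_i=\nu(X_i\cdot\hat\beta+\hat\beta_0),\qquad g_i=|z_i|-pY_i/2,\qquad N=\gamma^2p .$$

We call $g_i$ the *gap* of sample $i$. Informally, moving a sample with a positive label across the kink costs $2Y_ig_i/\nu$. The $\ell$ cheapest moves cost about $\gamma\ell^2/\nu$ in total, while their interactions can save about $\gamma^2\ell\sqrt{p\ell}/\nu$. These balance at $\ell=N$, regardless of $n$.

Let $\hat e\perp\beta^*$ be a unit vector with $\hat\beta\in\mathrm{span}\{\beta^*,\hat e\}$, chosen by a fixed rule. Let $\Pi$ be the projection onto $L=\{\beta^*,\hat e\}^\perp$. Define the *shell*

$$\mathcal S(t)=\{i:\ \gamma\le Y_i\le2\gamma,\ \ z_i<0,\ \ t\le g_i<2t,\ \ |X_i\cdot\hat e|\le1\}.$$

Fix $0<\eta<\min\{\delta,(1-2a)/100\}$, with $\eta\le a/2$ if $a>0$. Set

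$$K=(\log p)^{1/3},\qquad J=\lfloor\eta\log_2p\rfloor,\qquad t_j=2^jNp^\eta\quad(0\le j<J).$$

If $a>0$, let $d=\lfloor Np^{-\eta}\rfloor$ and $r=\sqrt{Nd}$. If $a=0$, let $d=p-2$ and $r=Np^{\eta/2}$. In both cases let $\rho_j=(r/(100t_j))^2$.

> **Algorithm 1 (Planting).** *Input:* $\mathcal D$ and $h_1,\dots,h_m\in\mathbb R^d$. *Output:* a data set $\mathcal D'$.
>
> 1. If $a=0$, let $V=L$. Otherwise let $I$ consist of the first $d$ indices in $\mathcal S(KN)$, and let $V=\mathrm{span}\{\Pi X_i:i\in I\}$. If this does not give dimension $d$, use any $d$-dimensional subspace of $L$. Identify $V$ isometrically with $\mathbb R^d$.
> 2. Let $W_j$ consist of the first $\lfloor t_j/K\rfloor$ indices in $\mathcal S(t_j)$, or let it be empty if there are too few. Put $W=\bigcup_jW_j$.
> 3. Give each $k\in W_j$ its own block of $\lfloor\rho_j/\rho\rfloor$ vectors $h_l$. Let $\bar h_k$ be their sum divided by the square root of the block size.
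> 4. For $k\in W$, replace $X_k$ by $X_k'=(\mathrm{Id}-\Pi)X_k+\bar h_k+Z_k$, where $Z_k$ is a fresh standard Gaussian on $L\cap V^\perp$. Keep all labels.

We have $d=\Omega(p^{99\eta})$, $\rho_j=\Omega(p^{-5\eta})$ and $|W|\le Np^{2\eta}$. Hence $\rho_j/\rho\to\infty$, and the algorithm uses at most $|W|/\rho\le d^{1.15}$ input vectors.

**Theorem 2 (Quiet Planting).** Let $\mathcal D$ satisfy Assumption 1 and be independent of the $h_l$.

(a) In the null case, the laws of $\mathcal D'$ and $\mathcal D$ are at total variation distance $o(1)$, and whp $z^{\rm OPT}(\mathcal D')=z^{\rm OPT}(\mathcal D)$.

(b) In the planted case, whp $z^{\rm OPT}(\mathcal D')<(1-\gamma^3p^{2-\delta}/n^2)\,z^{\rm OPT}(\mathcal D)$.

Theorem 2 does not use Assumption 2. In the planted case, a move along $v$ activates a few samples in each shell. Every shell saves about the same amount, and logarithmically many shells outweigh the cost of the move.

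**Comparison with related results.** Proving hardness of certification by hiding an unusually good solution follows Bandeira, Kunisky and Wein [10], who treated the Sherrington–Kirkpatrick model. Lemma 2 adapts the statistical tilt symmetry of random-field models [11], and Lemma 4 is a leave-one-out argument. The view of each positive label as a choice between convex subproblems comes from [1].

### 2.3 A Matching Certificate

**Theorem 3 (Upper Bound).** Under Assumption 1 with $a>0$, there is a polynomial-time certifier $\mathcal A$, not requiring $\beta^*$, such that whp

$$\mathcal A(\mathcal D)\ge\big(1-\tilde O(\gamma^3p^2/n^2)\big)z^{\rm OPT}(\mathcal D).$$

Thus, for $0<a<1/2$ and under Assumption 2, the best relative error certifiable in polynomial time is $\gamma^3p^{2+o(1)}/n^2$.

## 3 Conclusions

Under the planted sparse vector assumption, the exact algorithm of [1] for noiseless data has no polynomial-time counterpart at noise level $p^{-a}$ with $a<1/2$. This holds for Gaussian inputs and every sufficiently large polynomial sample size. For $0<a<1/2$ we determined the best certifiable accuracy up to a factor $p^{o(1)}$.

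We have not proved a matching upper bound for constant noise, and we have not optimized $C_0$. It would also be interesting to rule out algorithms that find the optimum without certifying it.

## 4 Proofs of Results Presented in Section 2

### 4.1 Conventions and Uniform Estimates

By rotation, take $\beta^*=e_1$. Let

$$M=2\,\mathbb E\big[(X_i,1)(X_i,1)^\top\mathbf 1\{X_{i1}>0\}\big].$$

This is the identity except for two entries $\sqrt{2/\pi}$ linking coordinates $1$ and $p+1$. Put

$$x_i=M^{-1/2}(X_i,1),\qquad \theta=M^{1/2}(\beta,\beta_0),\qquad F(\theta)=\sum_i((x_i\cdot\theta)_+-Y_i)^2.$$

Coordinates $2,\dots,p$ are unchanged, so we regard $L$ and $V$ as subspaces of $\mathbb R^{p+1}$. The matrix with rows $x_i$, $i\in T$, is denoted by $\mathbf X_T$.

Let $\Theta$ be the ball of radius $p/\sqrt n$ about the true parameter $\theta^*$. Let $\hat\theta$ be the lexicographically first minimizer of $F$ on $\Theta$. Define $\hat\theta^A$ in the same way after deleting the samples in $A$.

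The notation $O^*$ hides a factor $p^C$, where $C$ is absolute and independent of $C_0$. The letter $\tau$ denotes any error of size $O^*(n^{-1/4})$. We choose $C_0$ so that all such errors below are at most $p^{-10}$.

We write "w.o.p." for probability $1-n^{-\omega(1)}$. Every variable whose expectation we take has polynomially bounded second moment, so the exceptional events contribute negligibly to these expectations.

Put $\bar y=\gamma\log n$. A sample is *borderline* if $|X_{i1}|=O^*(n^{-1/2})$. W.o.p. all $|\epsilon_i|\le\bar y/2$, there are $O^*(\sqrt n)$ borderline samples, and each of them has $|Y_i|\le\bar y$.

Besides Gaussian and spherical concentration, we use two standard facts.

* The singular values of a $k\times q$ standard Gaussian matrix lie in $\sqrt q\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ [12].
* For a class of VC dimension $O(p)$, w.o.p. every member $E$ contains at most $2n\,\mathbb P(E)+\tilde O(p)$ samples [13].

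**Lemma 1.** The following hold w.o.p.

(a) For every $T$,
$$\|\mathbf X_T\mathbf X_T^\top-p\,\mathrm{Id}\|=\tilde O\big(\sqrt{p|T|}+|T|\big).\tag{1}$$

(b) If $F(\theta)\le F(\theta^*)$, then $\|\theta-\theta^*\|=\tilde O(\sqrt{p/n})$. In particular $\hat\theta$ is a global minimizer. Also $z^{\rm OPT}=(1+o(1))\gamma^2n$.

(c) Uniformly on $\Theta$, $\sum_ix_ix_i^\top\mathbf 1\{x_i\cdot\theta>0\}=\nu(\mathrm{Id}+O^*(n^{-1/2}))$.

(d) Let $\theta,\theta'\in\Theta$ and $t=\nu\|\theta-\theta'\|$. At most $\tilde O(p+t)$ samples are active at exactly one of the two points. If no sample is at its kink at either point, then
$$\big\|\tfrac12\nabla F(\theta)-\tfrac12\nabla F(\theta')-\nu(\theta-\theta')\big\|=\tilde O\big(\sqrt{p(p+t)}\big).$$

*Proof.* (a) The $x_i$ are within $\tilde O(1)$ of independent standard Gaussian vectors. This changes singular values by $\tilde O(\sqrt{|T|})$. Apply the first fact with deviation $\sqrt{|T|}\log n$ and take a union bound.

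(b) Given the inputs, the vector $f=((x_i\cdot\theta)_+-(x_i\cdot\theta^*)_+)_i$ lies in one of $n^{O(p)}$ subspaces of dimension at most $p+2$. Thus $\epsilon\cdot f\le\tilde O(\sqrt p)\|f\|$ for all $\theta$. Since $F(\theta)=\|\epsilon\|^2+\|f\|^2-2\epsilon\cdot f$, the estimate of $z^{\rm OPT}$ follows.

If $F(\theta)\le F(\theta^*)$, then $\|f\|^2=\tilde O(p)$. So all but $\tilde O(p)$ samples with $X_{i1}\ge1$ are active at $\theta$, and these have $f_i=x_i\cdot(\theta-\theta^*)$. The matrix

$$H_1=\sum_{X_{i1}\ge1}x_ix_i^\top$$

has least eigenvalue $\Omega(n)$, even after $\tilde O(p)$ terms are removed. This bounds $\|\theta-\theta^*\|$.

(c) At $\theta^*$ this is entrywise concentration. Only borderline samples change sign in $\Theta$.

(d) By conditioning on all coordinates but the first, a fresh sample changes sign with probability $O(\|\theta-\theta'\|)$. The VC bound gives the count.

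Let $T$ be the set of samples that change sign. By (c), the vector to be bounded is $\sum_{i\in T}\pm\epsilon_ix_i$ plus an error $O^*(n^{-1/2})(p+t)$. This error is at most $\sqrt{p+t}$, because $t=O^*(\sqrt n)$. Given the inputs, there are $n^{O(p)}$ possible signed sums. Each is Gaussian with covariance at most $\gamma^2\|\mathbf X_T\|^2\mathrm{Id}$. So all have norm $\tilde O(\sqrt p)\|\mathbf X_T\|$, and (1) finishes the proof. ∎

**The loss near its minimum.** For $\hat\theta+u/\nu\in\Theta$, define

$$G(u)=\nu\,[F(\hat\theta+u/\nu)-F(\hat\theta)]\ge0.$$

At an interior minimizer, zero is a convex combination of limits of nearby gradients. Integrating Lemma 1(d) therefore gives

$$G(u)=\|u\|^2+\tilde O\big(\sqrt{p(p+\|u\|)}\,\|u\|\big).\tag{2}$$

For $Y_i\ge0$, put $s_i=\mathbf 1\{z_i>0\}$. For these samples, replace the cross term $-2Y_i(x_i\cdot\theta)_+$ by $-2Y_is_i\,x_i\cdot\theta$. The result is a convex upper bound on $F$ that is exact at $\hat\theta$, and so is minimized there. Hence there are subgradients $s_i$ of $(\cdot)_+$ at $z_i$, for $Y_i<0$, such that

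$$\sum_i(x_i\cdot\hat\theta)_+\,x_i=\sum_iY_is_ix_i.\tag{3}$$

Together with Lemma 1(c), this yields

$$G(u)=(1+\tau)\|u\|^2-2\sum_iY_i\kappa_i(u),\qquad \kappa_i(u)=(z_i+x_i\cdot u)_+-(z_i)_+-s_i\,x_i\cdot u.\tag{4}$$

Each $\kappa_i$ is convex, and $0\le\kappa_i(u)\le(|x_i\cdot u|-|z_i|)_+$. For $Y_i>0$ we have $\kappa_i(u)=(\omega_ix_i\cdot u-|z_i|)_+$, where $\omega_i=1-2s_i$.

**Deletion property.** Suppose $Y_i\ge\gamma$ and $z_i\le0$. Then $x_i\cdot\theta\le2Y_i$ throughout $\Theta$, so the loss of this sample is at most $Y_i^2$ on $\Theta$, with equality at $\hat\theta$. Deleting a set $A$ of such samples can therefore only increase $G$, and $\hat\theta^A=\hat\theta$.

### 4.2 The Response to a Linear Tilt

Define the nonnegative convex function

$$R(w)=\max_u\,[2w\cdot u-G(u)].$$

Although $G$ has many kinks, the mean of $R$ is what it would be without them.

**Lemma 2.** For every fixed $w$ with $\|w\|\le p^3$, we have $\mathbb ER(w)=\|w\|^2+\tau$.

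*Proof.* Let $\theta(w)$ be the first minimizer of $F(\theta)-2w\cdot\theta$ on $\Theta$. W.o.p. $\|\nabla F(\theta^*)\|=\tilde O(\sqrt{np})$. Lemma 1(d) then shows that $\theta(w)$ is interior and that

$$\mathrm{err}(w):=\nu(\theta(w)-\theta^*)-w+\tfrac12\nabla F(\theta^*)$$

has norm $O^*(n^{1/4})$.

The samples with $X_{i1}\ge1$ are active throughout $\Theta$. Adding $x_i^\top H_1^{-1}w$ to their labels changes $F$ on $\Theta$ by $-2w\cdot\theta$ plus a constant. It therefore turns $\mathrm{err}(0)$ into $\mathrm{err}(w)$.

This shift of the noise vector has norm $O(\|w\|/\sqrt n)$, so it changes the law of the noise by $O^*(n^{-1/2})$ in total variation. Consequently

$$\|\mathbb E\,\mathrm{err}(w)-\mathbb E\,\mathrm{err}(0)\|=O^*(n^{-1/4}).$$

Now take expectations in the envelope formula

$$R(w)=\int_0^12\nu\,w\cdot(\theta(\lambda w)-\theta(0))\,d\lambda=\|w\|^2+2\int_0^1w\cdot(\mathrm{err}(\lambda w)-\mathrm{err}(0))\,d\lambda .\qquad∎$$

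Negative labels create convex kinks, which we avoid by projection. Put

$$B(u)=\{k:\ Y_k<0,\ |z_k+x_k\cdot u|\le\gamma p\},$$

and let $Q_u$ project onto $\{x_k:k\in B(u)\}^\perp$. Write $B=B(0)$, $Q=Q_0$ and $P=\mathrm{Id}-Q$.

**Lemma 3.** W.o.p. the following holds for all $u,w,w'$ of norm at most $p^3$ with $\max_k|x_k\cdot Q_uw'|\le\gamma p$:

$$\tfrac12R(w+w')+\tfrac12R(w-w')\ge2w\cdot u-G(u)+\|Q_uw'\|^2-\tau.$$

If $u=0$, then also $R(w')\ge\|Qw'\|^2-\tau$.

*Proof.* Let $h=Q_uw'$. For $Y_k<0$, the function $\kappa_k$ is affine on $[u-h,u+h]$, and it vanishes there if $u=0$. By (4),

$$G(u+h)+G(u-h)\le2G(u)+2\|h\|^2+\tau,$$

and $G(h)\le\|h\|^2+\tau$ when $u=0$. Substitute $u\pm h$ into the definition of $R$. ∎

### 4.3 Counting Samples Near the Kink

**Lemma 4.**

(a) $\mathbb E\,\#\{i:|z_i|\le2\gamma p\}=O(\gamma p)$.

(b) For $1\le t\le p^2$, $\mathbb E\,\#\{i:Y_i>0,\ |g_i|\le t\}=O(t)$.

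(c) Uniformly for $KN\le t\le p^2$, $\mathbb P(|\mathcal S(t)|\ge t/20)=1-o(1)$.

*Proof.* Fix $i$, and let a superscript "$-$" refer to the data without sample $i$. Our estimates apply to these data with the same $\nu$. Put

$$\zeta=\nu\,x_i\cdot\hat\theta^-,\qquad u=\nu(\hat\theta-\hat\theta^-).$$

Let $\bar x$ be $x_i$ with $X_{i1}$ set to zero, and let $\mathcal F$ be generated by all inputs and noises except $X_{i1}$. Given $\mathcal F$, the variable $\zeta$ has density $O(1/n)$. The function $\phi(\lambda)=R^-(\lambda\bar x)$ is $\mathcal F$-measurable, and Lemma 2 gives

$$\mathbb E[\phi(\lambda)\mid\epsilon_i,\bar x]=\lambda^2\|\bar x\|^2+\tau\tag{5}$$

whenever $\|\lambda\bar x\|\le p^3$.

The loss of sample $i$, multiplied by $\nu$, is $O^*(1)$-Lipschitz in $u$. Hence $\|u\|=O^*(1)$ by (2). In each event considered below, $z_i$ or $\zeta$ is $O^*(1)$. Then both are, and sample $i$ is borderline. It follows that $Y_i=\epsilon_i+\tau$, that $z_i=\zeta+\bar x\cdot u+\tau$, and that $u$ minimizes

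$$\Phi(u')=G^-(u')-2\epsilon_i(\zeta+\bar x\cdot u')_+$$

up to an additive $\tau$.

(a) Comparing $u$ with $0$ gives $G^-(u)\le2|\epsilon_i||\bar x\cdot u|+\tau$. With $\lambda=|\epsilon_i|+\gamma$, we obtain

$$2\gamma|\bar x\cdot u|\le\phi(\lambda)+\phi(-\lambda)+\tau.$$

By (5), the event $|z_i|\le2\gamma p$ confines $\zeta$ to an $\mathcal F$-measurable interval of mean length $O(\gamma p)$. Sum over $i$.

(b) Let $\lambda=\epsilon_i$ if $\zeta+\bar x\cdot u>0$, and let $\lambda=0$ otherwise. Since $\epsilon_i\ge-\tau$, near-optimality gives $2\lambda\bar x\cdot u-G^-(u)\ge\phi(\lambda)-\tau$. Therefore

$$\phi(\lambda)-\phi(\lambda-1/p)-\tau\le\tfrac2p\,\bar x\cdot u\le\phi(\lambda+1/p)-\phi(\lambda)+\tau.$$

For each of the two values of $\lambda$, this places $\bar x\cdot u$ in an $\mathcal F$-measurable interval, of mean length $O(1)$ by (5). Allowing both signs of $z_i$, the event $|g_i|\le t$ confines $\zeta$ to four intervals of mean length $O(t)$.

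(c) At any fixed point of $\Theta$, a fresh sample meets the shell conditions with probability $(c_*+o(1))t/n$, where

$$c_*=\sqrt{2/\pi}\;\mathbb P(1\le Z\le2)\,\mathbb P(|Z|\le1)>0.07,\qquad Z\sim N(0,1).$$

Indeed, once its label and its $\hat e$-coordinate are given, its first coordinate must lie in an interval of length $(1+o(1))t/\nu$ within $O^*(n^{-1/2})$ of zero.

By the deletion property, if $i,j\in\mathcal S(t)$, then both meet the conditions at $\hat\theta^{\{i,j\}}$. Thus

$$\mathbb E\big[|\mathcal S(t)|(|\mathcal S(t)|-1)\big]\le(c_*+o(1))^2t^2.$$

By Chebyshev's inequality, it remains to prove $\mathbb E|\mathcal S(t)|\ge(c_*-o(1))t$.

Suppose that $i$ meets the conditions at $\hat\theta^-$ but $i\notin\mathcal S(t)$. The deletion property forces $z_i>0$. Then $\Phi(u)\le\Phi(0)+\tau$ gives

$$\phi(\epsilon_i)\ge2\epsilon_i|\zeta|-\tau\ge p\epsilon_i^2+\gamma t.$$

Since $\|\bar x\|^2\le p+\tilde O(\sqrt p)$, the $\mathcal F$-measurable variable

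$$\phi(\epsilon_i)-\epsilon_i^2\|Q^-\bar x\|^2$$

is at least $\gamma t/2$.

This variable is w.o.p. at least $-\tau$. To see this, apply Lemma 3, noting that $|x_k\cdot Q^-\bar x|=\tilde O(\sqrt p)$ for all $k\ne i$. By (5) and part (a), its mean is at most

$$\gamma^2(\mathbb E|B^-|+O(1))+\tau=O(\gamma N).$$

So it exceeds $\gamma t/2$ with probability $O(N/t)=o(1)$. Given $\mathcal F$, the shell conditions at $\hat\theta^-$ have probability $O(t/n)$. The exceptional case therefore has probability $o(t/n)$, as required. ∎

By Markov's inequality, applied to dyadic $t$ in part (b), whp

$$|B|\le K\gamma p,\qquad \#\{i:Y_i>0,\ |g_i|\le t\}\le t\log^2n\quad(1\le t\le p^2).\tag{6}$$

By part (c), whp at least $J/2$ of the sets $W_j$ are nonempty. When $a>0$, whp $|I|=d$, and then the span in Step 1 has dimension $d$ by (1). We work on these events from now on.

### 4.4 Proof of Theorem 2(a)

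In the null case, given $\mathcal D$, the vectors $\Pi x'_k$ are independent standard Gaussians on $L$, and $\|(\mathrm{Id}-\Pi)x'_k\|=O(1)$. So the proof of (1) applies to the *enlarged family* of all the $x_i$ together with the $x'_k$. Each replacement has the same label and gap as the original.

**Lemma 5.** Let $a>0$. Let $T$ consist of at most $N$ members of the enlarged family with positive labels, and let $w=\mathbf X_T^\top\alpha$ with $\|\alpha\|_\infty\le\bar y$. Then

$$\|Pw\|^2=\tilde O(\gamma p)\|\alpha\|^2,\qquad \sum_{Y_k<0}|Y_k|\kappa_k(Qw)=\tilde O(N)\|\alpha\|^2.$$

Moreover, $g_i\ge-\tilde O(N)$ whenever $0<Y_i\le\bar y$.

*Proof.* By (1) and (6), $\mathbf X_B\mathbf X_B^\top=(1+o(1))p\,\mathrm{Id}$ in operator norm, and $\|\mathbf X_B\mathbf X_T^\top\|=\tilde O(p\sqrt\gamma)$. Hence $Pw=\mathbf X_B^\top\alpha'$ with $\|\alpha'\|=\tilde O(\sqrt\gamma)\|\alpha\|$. This gives the first bound.

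Let $T'$ be any set of at most $2N$ samples with negative labels outside $B$. By (1),

$$\|\mathbf X_{T'}Qw\|\le\tilde O(\sqrt{pN})\|\alpha\|+\tilde O(p\sqrt\gamma)\|\alpha'\|=\tilde O(\gamma p)\|\alpha\|.$$

A sample that contributes to the second sum lies outside $B$ and has $|x_k\cdot Qw|>\gamma p$. Any such $T'$ made of contributors thus has size $\tilde O(\|\alpha\|^2)<N$. So we may take $T'$ to be the set of all contributors. The sum is then at most $\bar y\|\mathbf X_{T'}Qw\|^2/(\gamma p)$, which is the second bound.

Finally, take $w=\omega_iY_ix_i$. Then (4) and the two bounds give

$$0\le G(Qw)\le2Y_ig_i+\tilde O(\gamma p)Y_i^2.\qquad∎$$

Let $F'$ be the loss of $\mathcal D'$, so that $F'(\hat\theta)=F(\hat\theta)$. Put $G'(u)=\nu[F'(\hat\theta+u/\nu)-F(\hat\theta)]$. The deletion property gives

$$G'(u)\ge\Gamma(u):=G(u)-2\sum_{k\in W}Y_k(x'_k\cdot u-|z_k|)_+.$$

**Lemma 6.** There is a deterministic $U=\tilde O(N)$ such that, whp, $\Gamma(u)\le0$ implies $\|u\|\le U$.

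*Proof for $a=0$.* By (2), it suffices to show that, uniformly in $u$,

$$\sum_j\sum_{k\in W_j}(x'_k\cdot u-t_j)_+=o(\|u\|^2).$$

Each nonempty $W_j$ has more than $p$ members, so $\|\mathbf X'_{W_j}\|^2=O(t_j/K)$. Let $\Lambda$ be a large power of $\log n$, and split the shells into three groups.

* A shell with $t_j\le\|u\|$ contributes $O(t_j\|u\|/K)$ by Cauchy–Schwarz. These contributions sum to $O(\|u\|^2/K)$.
* There are $O(\log\log n)$ shells with $\|u\|<t_j\le\Lambda\|u\|$. Each contributes at most $\|\mathbf X'_{W_j}u\|^2/t_j=O(\|u\|^2/K)$.
* Let $T$ be the set of contributors in the other shells. Then $|T|\Lambda^2\|u\|^2\le\|\mathbf X'_Tu\|^2\le\tilde O(p+|T|)\|u\|^2$, so $|T|\le p$. Their contribution is $\tilde O(p/t_0)\|u\|^2$.

*Proof for $a>0$.* Since $|W|\le p$, (1) shows that the sum in $\Gamma$ is $\tilde O(p)\|u\|$. Thus $\Gamma(u)\le0$ and (2) give $\|u\|=\tilde O(p)$.

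Let $T$ be the set of members of the enlarged family with $Y_i>0$ and $\omega_ix_i\cdot u>|z_i|$. They are borderline, and $|T|=\tilde O(p)$ by Lemma 1(d). Put $\alpha_i=\omega_iY_i$ and $w=\mathbf X_T^\top\alpha$. Dropping the negative labels from (4) gives

$$\|u-w\|^2+2\sum_{i\in T}Y_ig_i\le\alpha^\top(\mathbf X_T\mathbf X_T^\top-p\,\mathrm{Id})\alpha+\tau.\tag{7}$$

Let $\ell=\lceil\|\alpha\|_1/\bar y\rceil$. The vector $\alpha$ is a convex combination of $\ell$-sparse vectors with entries bounded by $\bar y$. Applying (1) to pairs of their supports bounds the right side of (7) by $\tilde O(\gamma\ell\sqrt{N\ell})+\tau$.

Put $t=\ell/(8\log^2n)$. Unless $\ell=\tilde O(N)$ already, Lemma 5 shows that all gaps in $T$ are at least $-t$. By (6), at most $\ell/4$ members of $T$ then have $g_i\le t$, counting replacements. Hence

$$\sum_{i\in T}Y_ig_i\ge\ell\bar y\,\big(t/4-\tilde O(N)\big).$$

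Now (7) gives $\ell=\tilde O(N+\sqrt{N\ell})$. In either case $\ell=\tilde O(N)$. It follows that $\|w\|^2=\tilde O(N^2)$ and, by (7), that $\|u-w\|^2=\tilde O(N^2)$. ∎

Let $R_U(w)=\max_{\|u\|\le U}[2w\cdot u-G(u)]$. This function is convex and $2U$-Lipschitz. Let $Z$ be a fresh standard Gaussian in $\mathbb R^{p+1}$.

**Lemma 7.** Whp, for all $\gamma\le\sigma\le2\gamma\sqrt N p^\eta$,

$$\mathbb E_ZR_U(\sigma Z)\le p\sigma^2+\tilde O(\gamma p\sigma^2).$$

*Proof.* Put $\psi(\sigma)=\mathbb E_ZR(\sigma Z)$. This is nondecreasing in $\sigma$, and its mean is $(p+1)\sigma^2+\tau$ by Lemma 2. For $a=0$, Markov's inequality at dyadic values of $\sigma$ suffices.

Let $a>0$, and put $b=\max_{\|u\|\le U}|B(u)|$. For $\|u\|\le U$, the number $q$ of samples with $|x_k\cdot u|>\gamma p$ satisfies $q\gamma^2p^2\le\tilde O(p+q)U^2$. Hence $q=\tilde O(N)$, and Lemma 4(a) gives $\mathbb Eb=O(\gamma p)$.

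Let $0\le\sigma\le\sigma'\le4\gamma\sqrt Np^\eta$. Apply Lemma 3 with $w=\sigma Z$, with $u$ attaining $R_U(w)$, and with $w'=\sqrt{\sigma'^2-\sigma^2}\,Z'$ for an independent copy $Z'$. Its hypothesis holds w.o.p., because

$$|x_k\cdot Q_uw'|=\tilde O(Np^\eta)\le\gamma p.$$

Averaging over $Z$ and $Z'$ gives

$$\mathbb E_ZR_U(\sigma Z)-(p-b)\sigma^2\le\psi(\sigma')-(p-b)\sigma'^2+\tau.$$

Taking $\sigma=0$ shows that the right side is w.o.p. nonnegative. Its mean is $O(\gamma p\sigma'^2)$. By Markov's inequality, whp it is at most $\gamma p\sigma'^2\log^2n$ for every dyadic $\sigma'\ge\gamma$ in the range. Choose such a $\sigma'\in[\sigma,2\sigma]$. ∎

**The minimizer does not move.** For nonempty $A\subseteq W$, put

$$w_A=\sum_{k\in A}Y_kx'_k,\qquad \sigma_A^2=\sum_{k\in A}Y_k^2.$$

The vector $\Pi w_A$ is Gaussian on $L$ with variance $\sigma_A^2$ in each direction, and $\|(\mathrm{Id}-\Pi)w_A\|=O(\gamma|A|)$. By Jensen's inequality, Lemma 7 also bounds the mean of $R_U(\Pi w_A)$. Gaussian concentration and a union bound give, whp for all $A$,

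$$R_U(w_A)\le p\sigma_A^2+\tilde O\big(\gamma p\sigma_A^2+U\sigma_A\sqrt{|A|}+U\gamma|A|\big)=p\sigma_A^2+\tilde O(\gamma N|A|).$$

Suppose that $\Gamma(u)\le0$ and that the set $A$ of replacements active at $u$ is nonempty. By Lemma 6,

$$R_U(w_A)\ge2\sum_{k\in A}Y_k|z_k|\ge p\sigma_A^2+2\gamma Np^\eta|A|,$$

a contradiction. Hence $G'(u)\le0$ forces $G'(u)=G(u)=0$. So whp $\hat\theta$ is also the first minimizer of $F'$ on $\Theta$.

**The law barely changes.** For a fixed index set $A$, let $E_A$ be the set of data sets with $W=A$ and $\hat\theta=\hat\theta^A$. These sets are disjoint. By the deletion property, their union has probability $1-o(1)$.

Define $\Pi^A$ from $\hat\theta^A$. Condition on the samples outside $A$ and on $(Y_k,(\mathrm{Id}-\Pi^A)x_k)_{k\in A}$. The remaining components $\Pi^Ax_k$, $k\in A$, are independent standard Gaussians. Redrawing them gives a data set $\mathcal D^A$ such that $(\mathcal D,\mathcal D^A)$ is exchangeable.

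Given $\mathcal D\in E_A$, the data sets $\mathcal D'$ and $\mathcal D^A$ have the same law. If the minimizer does not move, then no shell changes, so $\mathcal D'\in E_A$. For every event $\mathcal B$, it follows that

$$\begin{aligned}\mathbb P(\mathcal D'\in\mathcal B)&\ge\sum_A\mathbb P(\mathcal D\in E_A,\ \mathcal D^A\in E_A\cap\mathcal B)\\&=\sum_A\mathbb P(\mathcal D\in E_A\cap\mathcal B,\ \mathcal D^A\in E_A)\ \ge\ \mathbb P(\mathcal D\in\mathcal B)-o(1).\end{aligned}$$

This is the total variation bound. In particular, Lemma 1(b) holds whp for $\mathcal D'$, and so $z^{\rm OPT}(\mathcal D')=F'(\hat\theta)=z^{\rm OPT}(\mathcal D)$. ∎

### 4.5 Proof of Theorem 2(b)

Put $\bar\xi_k=\bar h_k\cdot v$. We can write

$$x'_k=x_k^\circ+(\bar\xi_k-x_k^\circ\cdot v)v,$$

where, given $\mathcal D$, the $x_k^\circ$ are null replacements independent of $v$ and of the $\bar\xi_k$.

Call $k\in W_j$ a *hit* if $\bar\xi_k\ge100t_j/r=\rho_j^{-1/2}$, and write $t(k)=t_j$. Its block contains a nonzero coefficient with probability at most $\rho_j$. It contains exactly one with probability $(1-o(1))\rho_j$, and in that case $\bar\xi_k$ is a centered Gaussian of variance at least $1/\rho_j$. So the hit probability is $\Theta(\rho_j)$.

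By Chernoff's bound, each nonempty $W_j$ has $\Theta(r^2/(Kt_j))$ hits, a polynomially large number. The set $T_2$ of all hits therefore satisfies

$$|T_2|=O(r^2/t_0),\qquad \sum_{k\in T_2}t(k)=\Omega(Jr^2/K).\tag{8}$$

We will find $u$ with $G'(u)\le-\gamma r^2$. This lowers the loss by at least $\gamma r^2/\nu\ge\gamma^5p^{2-\eta}/n$, which suffices because $z^{\rm OPT}(\mathcal D)\le2\gamma^2n$ and $\eta<\delta$.

**Case $a=0$.** Take $u=rv$. By (2), $G(u)\le2r^2$. The original samples in $W$ stay inactive at $u$, since $|x_k\cdot v|=\tilde O(1)$ and $r=t_0p^{-\eta/2}$. A hit has $x'_k\cdot u\ge100t(k)$ and $|z_k|\le3t(k)$. By (8),

$$G'(u)\le2r^2-\Omega(\gamma Jr^2/K)+\tau\le-\gamma r^2.$$

**Case $a>0$.** Moving directly along $v$ is now too expensive. Instead we activate the members of $I$ that point toward $v$. Put

$$T_1=\{i\in I:x_i\cdot v>0\},\qquad w_1=\sum_{i\in T_1}Y_ix_i,\qquad w_2=\sum_{k\in T_2}Y_kx_k^\circ,$$

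and let $w=w_1+w_2$, $u=Qw$ and $T=T_1\cup T_2$. By (8), $|T_2|=O(dp^{-\eta})$.

Up to an additive $\tau$, formula (4) holds for $G'(u)$ with the replaced vectors. Among the positive labels, keep only those in $T$. This gives

$$\begin{aligned}G'(u)\le{}&\Big(p\sum_{i\in T}Y_i^2-\|w\|^2\Big)+2\sum_{Y_k<0}|Y_k|\kappa_k(u)+2\sum_{i\in T_1}Y_ig_i+\|Pw\|^2\\&+2\sum_{k\in T_2}Y_k\big[g_k-(v\cdot u)(\bar\xi_k-x_k^\circ\cdot v)\big]+\tau.\end{aligned}\tag{9}$$

We bound the terms in order, using $r^2=Nd$.

* The first is $\tilde O(\gamma^2d\sqrt{pd})=o(\gamma r^2)$ by (1).
* The second is $\tilde O(N\gamma^2d)=o(\gamma r^2)$ by Lemma 5.
* The third is at most $8K\gamma r^2$, because $I\subseteq\mathcal S(KN)$.

For the fourth, Lemma 5 gives $\|Pw_2\|^2=o(\gamma r^2)$. For $w_1$ we cannot afford its logarithmic factors. For a fixed set $A$ of size $d$, the projection $P^A$ defined without these samples is independent of $\mathbf X_A$. The singular value bound and a union bound give, w.o.p. for all such $A$,

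$$\|P^A\mathbf X_A^\top\|\le O\big(\sqrt{\operatorname{rank}P^A}\big)+\tilde O(\sqrt d).$$

The deletion property gives $P^I=P$. By (6), $\|Pw_1\|^2=O(K\gamma p\cdot\gamma^2d)$. So the fourth term is $O(K\gamma r^2)$.

For the last term we need a lower bound on $v\cdot u$. The vector $v$ is uniform on the unit sphere of $V$, and $\|\Pi x_i\|=(1+o(1))\sqrt p$ for $i\in I$. Hence $\sum_{i\in I}(x_i\cdot v)_+$ has mean $(1+o(1))\sqrt{pd/(2\pi)}$. It is $O(\sqrt{pd})$-Lipschitz in $v$, so its fluctuations are $O(\sqrt p)$. Thus whp $v\cdot w_1\ge r/3$. Since $\|w_2\|$ and $\|Pw\|$ are $o(r)$, we obtain $v\cdot u\ge r/4$.

Finally $|x_k^\circ\cdot v|=\tilde O(1)=o(t_0/r)$, so each bracket in (9) is at most $-t(k)$. By (8), and since $J/K^2\to\infty$,

$$G'(u)\le O(K\gamma r^2)-\Omega(J\gamma r^2/K)\le-\gamma r^2.\qquad∎$$

### 4.6 Proof of Theorem 1 and Corollary 1

Put $\mu=\gamma^3p^{2-\delta}/n^2$. Suppose that, for infinitely many $p$, we have $\mathcal A(\mathcal D)\ge(1-\mu)z^{\rm OPT}(\mathcal D)$ with probability at least a constant $q>0$.

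Given the $h_l$, draw $\mathcal D$, run Algorithm 1, and accept if $\mathcal A(\mathcal D')\ge(1-\mu)z^{\rm OPT}(\mathcal D)$. By Theorem 2, this test accepts with probability at least $q-o(1)$ in the null case and $o(1)$ in the planted case.

The test uses at most $d^{1.15}$ input vectors. Repeat it on disjoint groups of vectors, with independent data sets, and answer "null" if any repetition accepts. If the number of repetitions tends to infinity slowly enough, both error probabilities tend to zero.

By averaging, we may fix the data sets and the vectors $Z_k$. Each $\mathcal D'$ is then a fixed affine function of the $h_l$, and each threshold is a fixed number. Supply these as advice, so that the test never has to compute an optimum. Since $n$ is polynomial in $d$, this contradicts Assumption 2.

For the corollary, run the exact algorithm for $n^C$ steps. Output the loss of its answer if it halts, and output $0$ otherwise. This is a polynomial-time certifier. ∎

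### 4.7 Proof of Theorem 3

We keep the coordinates $\theta$ for the analysis. Since $M$ has bounded condition number, the algorithm can use $(\beta,\beta_0)$ instead, with different constants. It outputs $0$ if any of its checks fails.

**Step 1: a certified ball.** Let $\theta_0$ correspond to $(\frac2n\sum_iY_iX_i,\,0)$. Since $\mathbb E[Y_iX_i]=\beta^*/2$, whp $\|\theta_0-\theta^*\|=\tilde O(\sqrt{p/n})$. Put $y_i=x_i\cdot\theta_0$ and $e_i=Y_i-(y_i)_+$. For $\theta=\theta_0+\Delta$, let

$$f_i=(y_i+x_i\cdot\Delta)_+-(y_i)_+.$$

Check that $\sum_{y_i\ge1}x_ix_i^\top\succeq c'n\,\mathrm{Id}$ for a small absolute $c'$. Check also that the empirical fourth-moment tensor is within Frobenius distance $1$ of its Gaussian value. Both checks pass whp. For an absolute $c>0$, they imply

$$\|f\|^2\ge\sum_{y_i\ge1}\min\{1,(x_i\cdot\Delta)^2\}\ge cn\min\{1,\|\Delta\|^2\}.$$

For small $\Delta$ this follows from $\min\{1,t\}\ge t-t^2$, and for the rest from monotonicity along rays.

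Next, $f_i$ differs from $\mathbf 1\{y_i>0\}\,x_i\cdot\Delta$ by at most $\min\{|x_i\cdot\Delta|,(x_i\cdot\Delta)^2/|y_i|\}$. Hence $e\cdot f\le b_1\|\Delta\|+b_2\|\Delta\|^2$ for the computable numbers

$$b_1=\Big\|\sum_{y_i>0}e_ix_i\Big\|+\sum_{|y_i|\le p^2/\sqrt n}|e_i|\|x_i\|,\qquad b_2=\Big\|\sum_{|y_i|>p^2/\sqrt n}\frac{|e_i|}{|y_i|}x_ix_i^\top\Big\|.$$

Both $y_i-X_{i1}$ and $e_i-\epsilon_i$ are $\tilde O(p/\sqrt n)$, so $b_1=O^*(\sqrt n)$. The sum of $x_ix_i^\top/|X_{i1}|$ over $|X_{i1}|>n^{-1/2}$ has mean of norm $O(n\log n)$ and entrywise variance $O(n^{3/2})$. Thus whp $b_2=\tilde O(\gamma n)=o(n)$.

Check that $4\|e\|^2<cn$ and $4b_2\le cn$, which hold whp because $a>0$. If $F(\theta)\le F(\theta_0)$, then $\|f\|^2\le2e\cdot f$. The checks force first $\|\Delta\|<1$ and then

$$\|\Delta\|\le r_0:=4b_1/(cn)=O^*(n^{-1/2}).$$

**Step 2: the relaxation.** Put

$$T=\{i:Y_i>0,\ |y_i|\le r_0\|x_i\|\},\qquad H=\sum_{y_i>r_0\|x_i\|}x_ix_i^\top.$$

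On the certified ball,

$$F(\theta)=C(\theta)+\min_{\sigma\in\{0,1\}^T}\Big[\theta^\top H\theta-2\sum_{i\in T}Y_i\sigma_i\,x_i\cdot\theta\Big],$$

where $C$ collects the remaining terms and is convex.

Apply Shor's semidefinite relaxation to the bracket. Its variable is a linear functional $\tilde{\mathbb E}$ on quadratic polynomials in $(\theta,\sigma)$ that is nonnegative on squares and satisfies

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}\sigma_i^2=\tilde{\mathbb E}\sigma_i,\qquad \tilde{\mathbb E}\|\theta-\theta_0\|^2\le r_0^2.$$

Minimize $C(\tilde{\mathbb E}\theta)$ plus $\tilde{\mathbb E}$ of the bracket. This convex program has value at most $z^{\rm OPT}$. Solve it to accuracy $n^{-2}$ and output the computed value minus $n^{-2}$.

**Step 3: its value.** As in Lemma 1(c), $H=\nu(\mathrm{Id}+\tau)$. Put

$$u=\nu(\theta-\hat\theta),\qquad \chi_i=\omega_i(\sigma_i-s_i),\qquad w=\sum_{i\in T}\omega_iY_i\chi_ix_i.$$

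Then $\tilde{\mathbb E}\chi_i^2=\tilde{\mathbb E}\chi_i\in[0,1]$. By (3), the vector $2\sum_{i\in T}Y_is_ix_i-2H\hat\theta$ is a subgradient of $C$ at $\hat\theta$. Therefore $\nu$ times the difference between the objective and $z^{\rm OPT}$ is at least

$$\tilde{\mathbb E}\Big[(1-\tau)\|u\|^2-2w\cdot u+2\sum_{i\in T}Y_i|z_i|\chi_i\Big]\ge\tilde{\mathbb E}\Big[2\sum_{i\in T}Y_i|z_i|\chi_i-(1+\tau)\|w\|^2\Big].\tag{10}$$

The samples in $T$ are borderline. Number them $1,2,\dots$ in increasing order of gap. Lemma 5, (6), and the VC bound for slabs when $t>p^2$ give

$$g_i\ge i/\Lambda-\Lambda N$$

for some $\Lambda=\tilde O(1)$. Set $\lambda_i=\Lambda'\gamma p+i/(2\Lambda\bar y)$, where $\Lambda'$ is a sufficiently large power of $\log n$.

Split the indices into blocks $[2^j,2^{j+1})$. For $j\le k$, the $(j,k)$ block of $\mathbf X_T\mathbf X_T^\top-p\,\mathrm{Id}$ has squared norm $\tilde O(2^k(p+2^j))$. This follows from (1) directly when $2^k\le p$, and from the product of the two operator norms otherwise.

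Since $\gamma$ is polynomially small, this squared norm is at most $\lambda_{2^j}\lambda_{2^k}/\log^3n$. There are $O(\log n)$ index blocks, so

$$\mathbf X_T\mathbf X_T^\top-p\,\mathrm{Id}\preceq\mathrm{diag}(\lambda_i).$$

Hence $(1+\tau)\|w\|^2\le\sum_i(p+2\lambda_i)Y_i^2\chi_i^2$, and (10) is at least

$$2\sum_{i\in T}Y_i(g_i-\lambda_iY_i)\,\tilde{\mathbb E}\chi_i\ge-2\bar y\sum_i\Big(\tilde O(N)-\frac i{2\Lambda}\Big)_+=-\tilde O(\gamma N^2).$$

Dividing by $\nu z^{\rm OPT}=\Theta(\gamma^2n^2)$ proves the theorem. ∎
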